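# Reset It Last: A One-Identity Proof of Nonlinear Transition-Graph Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang and Huang proved that target-aligned interventions determine a learned representation up to one diffeomorphism per location, and hence determine the dependency graph of a nonlinear transition. Their proof establishes in turn that the representation factorizes, that its factors have nonsingular derivatives, and that they are bijective. We replace these three stages by a single identity, obtained by resetting all locations with a chosen location last. Read forward, the identity gives the factor at that location. Read backward, it gives the factor's $C^1$ inverse. The resulting proof establishes the full theorem without block matrices or the inverse function theorem, and it also covers nonsmooth representations.

## 1 Introduction

A world model can be read causally only if its internal locations correspond to those of the system it describes. Accurate prediction does not guarantee this, because an invertible change of coordinates preserves predictions while altering which locations influence which. The main theorem of Yang, Wang and Huang [1, Theorem 1] shows that interventions resolve the ambiguity. Under its hypotheses, resetting one location of the true state to a fixed anchor moves only the matching block of the learned code. They deduce that the encoder is a product of diffeomorphisms and that the transition graph is recovered.

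Three locations are enough to see our argument. Start from a state $z$ with code $y$, reset locations 1 and 3, and then reset location 2. The path ends at the anchor state $a$, whose code we call $b$:

$$
\begin{array}{lccccc}
\text{state:}&(z_1,z_2,z_3)&\longrightarrow&(a_1,z_2,a_3)&\longrightarrow&(a_1,a_2,a_3)\\
\text{code:}&(y_1,y_2,y_3)&\longrightarrow&?&\longrightarrow&(b_1,b_2,b_3).
\end{array}
$$

The first arrow cannot move the middle block of the code, and the second cannot move the outer blocks. The missing code is therefore $(b_1,y_2,b_3)$. Since $a$ and $b$ are constants, encoding $(a_1,z_2,a_3)$ computes $y_2$ from $z_2$, and decoding $(b_1,y_2,b_3)$ computes $z_2$ from $y_2$.

This observation gives two results.

- **A simpler proof of the full theorem.** One identity supplies the factorization, the bijectivity of the factors and the smoothness of their inverses. The chain rule then gives the graph (Theorem 1).
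- **Identification without smoothness.** The same argument applies to bijections of sets and to homeomorphisms, and shows that each learned edit must write a constant (Proposition 1).

## 2 Related Work

**Transition-graph identifiability.** The theorem, its setting, and the only earlier proof of it that we know are due to Yang et al. [1, Section 4 and Appendix B]. We keep their opening step, which cancels the transition by the separation hypothesis, and like them we finish with the chain rule. Our contribution is the passage between these two steps. Identification from paired samples under other hypotheses appears in [2, 3, 4].

**Product structure of encoders.** *Consistency and restrictiveness:* Shu et al. [5] distinguish a code block that ignores all other factors from a factor that moves no other code block. They show that either property, when it holds at every index, implies both. The two legs of our path are deterministic forms of these properties. *Modular encoders and decoders:* Zhang and Sugiyama [6, Proposition 2 and Theorem 4] recover the factors of a product map by freezing the other blocks, and show that a product map with a left inverse has a product left inverse. We borrow the device of freezing blocks, for both the encoder and its inverse. Their two results take product structure as a hypothesis, whereas our identity produces it together with the inverse. *Causal abstraction:* Zaghw et al. [7] characterize blockwise bijections, up to permutation, as the maps that preserve every constructive abstraction on the given blocks.

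Our proofs invoke none of these results.

## 3 Methodology

### 3.1 States and Transitions

We work in the model of [1]. A field is expanded in $K$ linearly independent basis functions whose span is preserved by the field update. Fields can thus be identified with their coefficient tuples, and the basis plays no further role.

True states range over $\mathcal Z=\prod_{i=1}^K\mathcal Z_i$ and learned codes over $\mathcal Y=\prod_{i=1}^K\mathcal Y_i$, where all factors are nonempty, open, connected subsets of $\mathbb R^C$. The representation $q:\mathcal Z\to\mathcal Y$ is a $C^1$ diffeomorphism, that is, a $C^1$ bijection with a $C^1$ inverse. The true transition $f^*:\mathcal Z\to\mathcal Z$ and the learned transition $\hat f:\mathcal Y\to\mathcal Y$ are $C^1$. With $D_i$ denoting the derivative in block $i$, their dependency graphs are

$$
E^*=\{(i,j):D_if^*_j\not\equiv0\text{ on }\mathcal Z\},\qquad
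\hat E=\{(i,j):D_i\hat f_j\not\equiv0\text{ on }\mathcal Y\}.
$$

### 3.2 Resets and Learned Edits

Write $x[j\leftarrow s]$ for the tuple $x$ with block $j$ replaced by $s$. Fix anchors $a=(a_1,\dots,a_K)\in\mathcal Z$ and put $b=q(a)$. The *reset* at location $i$ is $R_iz=z[i\leftarrow a_i]$. The corresponding *learned edit* is a continuous map $Q_i:\mathcal Y\to\mathcal Y$ that alters no block other than $i$. The value it writes is allowed to depend on its whole input.

## 4 Interventional Identifiability from One Identity

**Population conditions.** The hypotheses of [1] are as follows, for all $z\in\mathcal Z$ and all $i$.

- **(N1) Factual fit.** The factual source distribution has full support, and $\hat f(q(z))=q(f^*(z))$.
- **(N2) Coverage.** The pre-intervention source distribution for location $i$ has full support.
- **(N3) Counterfactual fit.** $\hat f(Q_iq(z))=q(f^*(R_iz))$.
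- **(N4) Separation.** If $\hat f(Q_iq(z))=\hat f(q(R_iz))$, then $Q_iq(z)=q(R_iz)$.

Full support is what turns zero population loss into the pointwise equations in (N1) and (N3). A continuous residual that is nonzero somewhere is nonzero on an open set, and that set has positive probability.

**Theorem 1 (Transition-graph identifiability; Yang et al. [1]).** *In the setting of Section 3, assume (N1)–(N4).*

*(i) There are $C^1$ diffeomorphisms $\psi_j:\mathcal Z_j\to\mathcal Y_j$ with $q(z)=(\psi_1(z_1),\dots,\psi_K(z_K))$.*

*(ii) For all $z$, $i$ and $j$,*

$$
D_i\hat f_j(q(z))=D\psi_j(f_j^*(z))\,D_if_j^*(z)\,[D\psi_i(z_i)]^{-1}.\tag{1}
$$

*Hence $D_i\hat f_j(q(z))$ vanishes exactly when $D_if_j^*(z)$ does, and $\hat E=E^*$.*

*(iii) The remaining ambiguity cannot be reduced: every tuple of $C^1$ diffeomorphisms $\psi_j:\mathcal Z_j\to\mathcal Y_j$ arises from some solution $(q,\hat f,Q_1,\dots,Q_K)$.*

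**Proof.** (i) By (N3), and by (N1) at the state $R_iz$, we have $\hat f(Q_iq(z))=\hat f(q(R_iz))$. So $q(R_iz)=Q_iq(z)$ by (N4): from any state, a reset at $i$ moves only block $i$ of the code.

Fix $j$ and $z$, and let $y=q(z)$. Reset every location, leaving $j$ for last:

$$
z\ \xrightarrow{\ \text{all }R_i,\ i\ne j\ }\ a[j\leftarrow z_j]\ \xrightarrow{\ R_j\ }\ a .
$$

The first leg does not move block $j$ of the code, and the second moves no other block. The code of the middle state therefore shares block $j$ with $y$ and all other blocks with $b$:

$$
\boxed{\,q\bigl(a[j\leftarrow z_j]\bigr)=b[j\leftarrow y_j].\,}\tag{2}
$$

Define the $C^1$ maps

$$
\psi_j(s)=q_j\bigl(a[j\leftarrow s]\bigr),\qquad
\chi_j(t)=(q^{-1})_j\bigl(b[j\leftarrow t]\bigr)\tag{3}
$$

on $\mathcal Z_j$ and $\mathcal Y_j$, respectively. Block $j$ of (2), read before and after applying $q^{-1}$, says

$$
\psi_j(z_j)=y_j,\qquad z_j=\chi_j(y_j).
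$$

The first equation is the factorization. As $z$ varies, $z_j$ ranges over all of $\mathcal Z_j$ and $y_j$ over all of $\mathcal Y_j$, so the two equations also say that $\chi_j=\psi_j^{-1}$.

(ii) Block $j$ of (N1) now reads $\hat f_j(\psi_1(z_1),\dots,\psi_K(z_K))=\psi_j(f_j^*(z))$. Differentiating in $z_i$ gives

$$
D_i\hat f_j(q(z))\,D\psi_i(z_i)=D\psi_j(f_j^*(z))\,D_if_j^*(z).
$$

The derivative of a diffeomorphism is invertible by the chain rule, so (1) holds and the two transition derivatives vanish together. Since $q$ is onto, $\hat E=E^*$.

(iii) Given the $\psi_j$, let $q$ be their product, and set $\hat f=q\circ f^*\circ q^{-1}$ and $Q_iy=y[i\leftarrow\psi_i(a_i)]$. Then (N1) holds, and $Q_i\circ q=q\circ R_i$ gives (N3) and (N4). The source distributions are unchanged. $\square$

**Nonsmooth representations.** No derivative was taken in part (i), so that argument applies unchanged to arbitrary sets. Say that a map $g$ on a product *depends on block $i$* if $s\mapsto g(x[i\leftarrow s])$ is nonconstant for some $x$.

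**Proposition 1 (Identification without smoothness).** *Let $\mathcal Z_i,\mathcal Y_i$ be nonempty sets and $q:\mathcal Z\to\mathcal Y$ a bijection. Let $f^*,\hat f,Q_i$ be maps satisfying the equation in (N1), together with (N3) and (N4), where $Q_i$ alters only block $i$. Then:*

*(a) $q$ is the product of the bijections $\psi_j$ in (3), whose inverses are the $\chi_j$.*

*(b) If the factors are topological spaces and $q$ is a homeomorphism, then so is each $\psi_j$.*

*(c) $Q_iy=y[i\leftarrow b_i]$ for every $y$.*

*(d) $\hat f_j$ depends on block $i$ exactly when $f_j^*$ does.*

*Proof sketch.* The formulas in (3) pass the regularity of $q$ and $q^{-1}$ directly to the factors and their inverses. Claims (c) and (d) follow by substitution. Appendix A gives the full proof.

**Scope.** The path in the proof requires no joint interventions. Each of its steps is a single reset applied to a point of $\mathcal Z$, and (N3) and (N4) hold at every such point.

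## 5 Comparison with Existing Arguments

We consider two questions. **Q1:** Which steps of the original proof disappear? **Q2:** Would earlier disentanglement results give the same saving?

### 5.1 Q1: Steps Removed

| Claim | Proof in [1, Appendix B] | Present proof |
|---|---|---|
| A reset moves one code block | Cancel $\hat f$ using (N4) | The same |
| $q$ factorizes | Compare two values of $z_i$ through the anchor, then combine over $i\ne j$ | Read (2) forward |
| $\psi_j$ is bijective | Deduce injectivity and surjectivity from those of $q$ | Read (2) backward |
| $\psi_j^{-1}$ is $C^1$ | Show that $Dq$ is block diagonal with nonsingular blocks, then use the inverse function theorem (implicitly) | No further step |
| Formula (1) | Differentiate the full conjugacy, invert $Dq$, extract a block | Differentiate one block in one variable |

*Table 1: The three middle rows need separate arguments in [1]. Here they all come from (2).*

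### 5.2 Q2: Routes Through Earlier Results

One could also avoid the inverse function theorem by adapting [5] and [6]. That route still has three stages: prove that $q$ is a product, construct a left inverse for each factor, and use surjectivity to show that it is also a right inverse. Identity (2) merges these stages because it keeps its form when $(q,a,z)$ is exchanged with $(q^{-1},b,y)$. Whatever it says about the encoder, it says at once about the decoder.

## 6 Conclusion

Resetting a chosen location last determines the entire code of the state just before the final reset. That one equation contains the within-location reparameterization and its inverse, and one differentiation then recovers the transition graph. **Limitations:** the original proof is already short, and the saving lies in its central part, since the opening cancellation and the use of the chain rule are shared. The result remains an exact population statement that needs full support and separation. We do not treat the separate linear, finite-loss and field-geometry results of [1].

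## Technical Appendix

### A Proof of Proposition 1

(a) Apart from the remark that the maps in (3) are $C^1$, the proof of Theorem 1(i) uses only the hypotheses of the proposition. It gives $q_j(z)=\psi_j(z_j)$ and $\chi_j=\psi_j^{-1}$.

(b) Each map in (3) inserts its argument into a fixed tuple, applies $q$ or $q^{-1}$, and projects onto one block. All three operations are continuous in the product topology.

(c) For $y=q(z)$, block $i$ of $Q_iy=q(R_iz)$ is $\psi_i(a_i)=b_i$. The other blocks are those of $y$ by hypothesis.

(d) Apply (N1) at $z[i\leftarrow s]$ and use (a) to obtain

$$
\hat f_j\bigl(q(z)[i\leftarrow\psi_i(s)]\bigr)=\psi_j\bigl(f_j^*(z[i\leftarrow s])\bigr).
$$

Since $\psi_i$ is onto and $\psi_j$ is injective, $t\mapsto\hat f_j(q(z)[i\leftarrow t])$ is constant exactly when $s\mapsto f_j^*(z[i\leftarrow s])$ is. Every code has the form $q(z)$, so the claim follows. $\square$
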